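# On the budgeted minimum $s$–$t$ cut problem with bounded fractionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a digraph with $m$ arcs and $k$ nonnegative integer cost functions, the budgeted minimum $s$–$t$ cut problem asks for a cut that minimizes the last cost subject to budgets on the others. Aissi and Mahjoub studied when the minimal basic solutions of its linear relaxation are integral. We ask what happens when these solutions merely have small denominators. Let $\Delta$ be their largest denominator over all integer budget vectors. We solve the problem exactly in time $m^{O(k^3\Delta)}$ times a polynomial, without knowing $\Delta$. For fixed $k$, the problem is therefore polynomial when the minimal basic solutions are half-integral for all budgets, although the subdeterminants may then be unbounded. We also show that $\Delta$ is NP-hard to approximate within any constant factor, and that the problem is NP-hard for $\Delta\le 2$ when $k$ is part of the input.

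**Keywords** Minimum $s$–$t$ cut · Budget constraints · Half-integrality · Exact algorithms

**Mathematics Subject Classification** 90C27 · 90C10 · 90C57

## 1 Introduction

Let $G=(V,A)$ be a digraph with $n$ nodes, $m\ge2$ arcs, a source $s$, a sink $t$, and criteria $c^1,\dots,c^k:A\to\mathbb Z_+$. An $s$–$t$ *cut* is a node set $C$ containing $s$ but not $t$. We write $\delta^+(C)$ and $\delta^-(C)$ for the arcs leaving and entering $C$, and put $c^h(C)=c^h(\delta^+(C))$. Given integers $b_1,\dots,b_{k-1}$, the *budgeted minimum $s$–$t$ cut problem* (BMCP) is to minimize $c^k(C)$ subject to $c^h(C)\le b_h$ for all $h<k$.

The problem models the containment of damage with limited resources [11] and the interdiction of network flows [5, 6]. It is strongly NP-hard already for $k=2$ [16].

Aissi and Mahjoub [1] observed that only the *minimal* basic solutions of the linear relaxation matter, that is, those whose arc variables cannot be decreased. They described the fractional ones by families of nested cuts, which they call Fractional sets. When no minimal basic solution is fractional, linear programming solves the BMCP.

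This raises a question. *Does the BMCP remain easy when the minimal basic solutions are half-integral, or have bounded denominators, for all budgets?* No general principle says so: vertex packing has a half-integral relaxation [15] and is NP-hard. We show that the answer is yes for every fixed $k$, in all digraphs.

### 1.1 Related work

For one budget, Chestnut and Zenklusen [6] give an $O(n)$-approximation. Burch et al. [5] and Hayrapetyan et al. [11] round linear relaxations to cuts that may exceed either the budget or the optimal value. Fixed-parameter algorithms are known for cuts with few arcs, by Kratsch et al. [13] for several cardinality budgets and by Kim et al. [12] for minimum weight cuts of bounded cardinality. Adjacency on $s$–$t$ cut polyhedra is described by Garg and Vazirani [9] and by Skutella and Weber [18].

The closest results assume bounded subdeterminants. Artmann et al. [3] solve bimodular integer programs, and Fiorini et al. [7] treat many classical problems under a subdeterminant bound. Aprile et al. [2] use graph minor theory to solve, in strongly polynomial time, integer programs with bounded subdeterminants whose matrix is a transposed network matrix up to a constant number of rows and columns. This covers the BMCP with fixed $k$ and bounded subdeterminants.

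Bounded subdeterminants imply bounded denominators. The converse fails, even for half-integral instances with one budget (Example 1). On the BMCP, our theorem thus gives polynomial solvability for a strictly larger class. We do not claim strong polynomiality.

### 1.2 Our contributions

We call the largest denominator of a minimal basic solution, over all integer budgets, the *fractionality* $\Delta$. Theorem 1 solves the BMCP for all budgets at once in time $m^{O(k^3\Delta)}L^{O(1)}$, where $L$ is the input length.

The proof has two main steps. First, we round a Lagrangian maximum flow to list a few faces of the cut polyhedron. One of them contains an optimal cut, and on each of them one budget is essentially a sum of node weights. Second, we branch on the weighted nodes and split into independent subproblems. The branching tree can be exponential, but we prove that it contains only polynomially many *distinct* subproblems for fixed $k$ and $\Delta$. Its leaves have one budget fewer.

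Several ingredients have precedents. The initial rounding follows [5], and Lemma 2 is Naddef's diameter argument [14]. Ordering nodes by means of a flow goes back to Picard and Queyranne [17]. Adding uncuttable arcs that respect an unknown cut is in the spirit of flow augmentation [12]. Storing the solutions of components is standard in model counting [4], and bounding weighted nodes by comparing their subsets has a counterpart in [2, Lemma 6].

We also prove that the fractionality is NP-hard to approximate within a constant factor, and that polynomial solvability for $\Delta\le2$ does not extend to unbounded $k$ unless P = NP.

### 1.3 Organization

Section 2 develops the structural results and the algorithm. Section 3 contains the two hardness results, and Section 4 lists open questions.

## 2 Structural properties of relaxations with small denominators

The linear relaxation of the BMCP minimizes $c^kd$ over the polyhedron $P(G,c,b)$ of all $(d,p)\in\mathbb R^A\times\mathbb R^V$ satisfying

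$$
\begin{aligned}
& d_{uv}\ge p_u-p_v,\quad d_{uv}\ge 0 && \text{for all }(u,v)\in A,\\
& p_s=1,\quad p_t=0,\\
& c^hd\le b_h && \text{for }h=1,\dots,k-1.
\end{aligned}\tag{1}
$$

Nodes violating the following assumption can be deleted without changing the problem.

**Assumption 1** Every node is reachable from $s$ and can reach $t$.

**Definition 1** ([1]) A point $(d,p)\in P(G,c,b)$ is *minimal* if no $(d',p')\in P(G,c,b)$ has $d'\le d$ and $d'\ne d$. It is *basic* if it is a vertex.

**Definition 2** The *fractionality* $\Delta(G,c)$ is the least positive integer $\Delta$ with the following property. For every $b\in\mathbb Z_+^{k-1}$ and every minimal basic solution $(d,p)$ of $P(G,c,b)$, the vector $qd$ is integral for some $q\in\{1,\dots,\Delta\}$.

**Example 1** Let $k=2$ and let $r$ be a multiple of $4$. Take nodes $v_1,\dots,v_r$ with arcs $(s,v_i)$ and $(v_i,t)$, and signs $\sigma_i$ following the pattern $+1,+1,-1,-1,\dots$. For each $i<r$, add an arbitrary strongly connected digraph on $v_i$, $v_{i+1}$ and new nodes of its own. Set $c^1=1$ on $(v_i,t)$ if $\sigma_i=1$ and on $(s,v_i)$ if $\sigma_i=-1$, and set $c^1=0$ elsewhere. The objective $c^2$ is arbitrary. Then
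$$c^1(C)=r/2+\sum_{v_i\in C}\sigma_i .$$

By [1, Lemmas 2 and 7], a fractional minimal basic solution lies on the segment between two cuts $C$ and $C\cup M$, where $M$ is weakly connected in $G-\{s,t\}$. Since the solution is basic, the budget is tight and $c^1(C)\neq c^1(C\cup M)$. The set $M$ meets $v_1,\dots,v_r$ in an interval, so these two costs differ by at most $2$. Hence $\Delta(G,c)\le2$.

Now fix a spanning tree of $G-\{s,t\}$. Impose $d_{uv}=p_u-p_v$ and $d_{uv}=0$ on its arcs, $d_{v_it}=p_{v_i}-p_t$ when $\sigma_i=1$, and $d_a=0$ on all other arcs. Together with $p_s=1$, $p_t=0$ and $c^1d=1$, this is a square system whose unique solution has $p_{v_1}=2/r$. By Cramer's rule, the matrix of (1) has a subdeterminant of absolute value at least $r/2$. Moreover, every cut has at least $r$ arcs, and the treewidth can be arbitrarily large.

Our main result is the following.

**Theorem 1** *There is a deterministic algorithm that, given $G$ and $c^1,\dots,c^k$, outputs a list of $s$–$t$ cuts containing an optimal solution of the BMCP for every feasible budget vector. It runs in time $m^{O(k^3\Delta)}L^{O(1)}$, where $\Delta=\Delta(G,c)$. The value of $\Delta$ is not part of the input.*

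We prove it through a series of lemmas, in a slightly more general setting.

A *network* $N$ is a digraph with a source $s$ and a sink $t$ in which some arcs are declared *rigid*. A *cutset* is an inclusionwise minimal set of nonrigid arcs meeting every $s$–$t$ path. For a cutset $D$, let $S(D)$ be the set of nodes reachable from $s$ in $N-D$. Then $D=\delta^+(S(D))$, so no rigid arc leaves $S(D)$. We regard $G$ as a network without rigid arcs. As costs are nonnegative, it suffices to solve the BMCP over cutsets.

Define
$$Q(N)=\{d\ge0:\ d(\pi)\ge1\text{ for all } s\text{–}t\text{ paths }\pi,\ \ d_a=0\text{ for all rigid }a\}.$$
This is a face of the dominant of the $s$–$t$ cut polytope, and its vertices are the incidence vectors $\chi^D$ of the cutsets [18]. Two cutsets are *adjacent* if they span an edge of $Q(N)$. Equivalently, they are the only minimum cutsets for some strictly positive capacities on the nonrigid arcs.

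**Definition 3** The *jump* of a cost function $g$ on $N$ is the maximum of $|g(D)-g(D')|$ over adjacent cutsets $D,D'$. It is $0$ if there is no such pair.

The next lemma is the only place where the algorithm's analysis uses denominators.

**Lemma 1** *Each of $c^1,\dots,c^{k-1}$ has jump at most $\Delta(G,c)$ on $G$.*

*Proof* The projection of $P(G,c,b)$ on the variables $d$ is the set of points of $Q(G)$ satisfying the budgets. Indeed, such a point lifts by setting $p_v=\max\{0,1-\operatorname{dist}_d(s,v)\}$.

Let $D,D'$ be adjacent with $q=c^h(D')-c^h(D)\ge2$. Set $b_h=c^h(D)+1$ and make the other budgets large. The point $d=\chi^D+(\chi^{D'}-\chi^D)/q$ is the intersection of an edge of $Q(G)$ with the hyperplane $c^hd=b_h$, so it is a vertex of the projection. Its preimage is a face of $P(G,c,b)$, bounded by Assumption 1, and hence contains a vertex $(d,p)$. This vertex is minimal, because $d$ minimizes a strictly positive function over $Q(G)$. Some coordinate of $d$ equals $1/q$, so $q\le\Delta(G,c)$. □

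**Lemma 2** *If $g$ has jump at most $\Gamma$, and $D,D'$ are cutsets in a face $\Phi$ of $Q(N)$, then $|g(D)-g(D')|\le\Gamma\dim\Phi$.*

*Proof* If $D\ne D'$, pick $a\in D\setminus D'$. Since $D$ does not minimize $d_a$ over $\Phi$, some edge of $\Phi$ at $D$ decreases $d_a$. This edge is bounded, as unbounded edges have nonnegative directions. Its other end lies, together with $D'$, in the proper face $\Phi\cap\{d_a=0\}$. Apply induction on the dimension. □

We use two operations on networks.

- $O_1$: declare an arc $a$ rigid.
- $O_2$: given a simple $s$–$t$ path $\pi$, add a rigid reverse arc of zero cost for each arc of $\pi$ that has no rigid reverse yet.

A network obtained by these operations is a *restriction* of $N$. A simple $s$–$t$ path all of whose arcs have rigid reverses is *tight*. Every set $S(D)$ meets a tight path in an initial segment, so every cutset meets it in exactly one arc.

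**Lemma 3** *After $O_1$, the cutsets are the cutsets of $N$ that avoid $a$. After $O_2$, they are the cutsets of $N$ that meet $\pi$ exactly once. Neither operation increases any jump.*

*Proof* The first assertion is clear. Let $N'$ arise from $O_2$, and let $D$ be a cutset of $N$ meeting $\pi$ once. The nodes of $\pi$ before that arc belong to $S(D)$. Those after it do not, since they reach $t$ in $N-D$. Thus no new arc leaves $S(D)$, and $D$ is a cutset of $N'$.

Conversely, a cutset $D$ of $N'$ meets $\pi$ once and contains a cutset $D_0$ of $N$. Then $D_0$ also meets $\pi$ once, so it is a cutset of $N'$, and $D=D_0$.

In both cases the new cutsets are the vertices of a face of $Q(N)$. If two of them are the only minimizers of a positive function among these vertices, they span an edge of that face, and hence of $Q(N)$. □

Next we split a network into independent parts. Let $X$ be the set of nodes reachable from $s$ by rigid paths, and $Y$ the set of nodes that reach $t$ by rigid paths. The network has a cutset exactly when $X\cap Y=\emptyset$, and we discard all other networks.

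Nodes outside $X\cup Y$ are *free*. A *route* is a walk from $X$ to $Y$ whose internal nodes are free, and an arc is *live* if it lies on a route.

**Definition 4** Link two live arcs if they have a common free end. The classes of the equivalence relation generated by these links are the *pieces* of $N$. The free ends of the arcs of a piece are its *interior* nodes.

Within a piece $B$, the ends in $X$ have only leaving arcs, the ends in $Y$ have only entering arcs, and the interior nodes have both. The arc set $B$ therefore determines the role of each of its nodes. We view $B$ as a network by merging its ends in $X$ into $s$ and its ends in $Y$ into $t$. Its arcs at $s$ and $t$ are nonrigid.

**Lemma 4** *The cutsets of $N$ are exactly the unions of one cutset from each piece. The jump of a cost function on a piece is at most its jump on $N$.*

*Proof* Every $s$–$t$ walk contains a route, and every route extends to an $s$–$t$ walk by rigid arcs. So a set of nonrigid arcs meets all $s$–$t$ paths exactly when it meets all routes. Each route lies in one piece, and the routes in a piece are its $s$–$t$ walks. This proves the first assertion.

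Take positive capacities on a piece $B$ for which $D,D'$ are its only minimum cutsets. Choose one cutset in each other piece, and let $U$ be their union. Give capacity $1$ to the arcs of $U$, and a large capacity to the other arcs outside $B$. Then $D\cup U$ and $D'\cup U$ are the only minimum cutsets of $N$. □

**Lemma 5** *In a piece with nonempty interior, $\delta^+(s)$ and $\delta^-(t)$ are adjacent cutsets.*

*Proof* Summing one route through each arc gives a flow $\varphi$ that is positive on the whole piece. Let $\nu$ be its value. Define capacities $f=\varphi$ on the arcs at $s$ or $t$, and $f=\varphi+1$ on the other nonrigid arcs. Every cutset $D$ satisfies
$$f(D)\ge\varphi(D)=\nu+\varphi(\delta^-(S(D)))\ge\nu .$$
If equality holds throughout, no arc between two interior nodes leaves or enters $S(D)$. The interior is weakly connected, so $D$ is $\delta^+(s)$ or $\delta^-(t)$. Both of these sets meet all $s$–$t$ paths and have capacity $\nu$. Hence they are precisely the minimum cutsets. □

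We now study the costs that can be moved from the arcs to the nodes.

**Definition 5** A nonnegative integer cost $g$ is *linear* on $N$, with respect to a family $\Pi$ of tight paths, if every nonrigid arc of positive cost lies on a path of $\Pi$.

For Lemmas 6–8, fix such $N$, $g$ and $\Pi$, and let the jump of $g$ be at most the positive integer $\Gamma$. Let $w(v)$ be the total cost of the arcs of $\Pi$ leaving $v$ minus that of the arcs of $\Pi$ entering $v$, each arc counted once. On an arc $(u,v)$ of $\Pi$ we have $\chi^D_{uv}=\chi^{S(D)}_u-\chi^{S(D)}_v$. Therefore
$$g(D)=w(S(D))\qquad\text{for every cutset }D.\tag{2}$$

In each strongly connected component of the rigid arcs that meets $\Pi$, move the whole weight to one node on $\Pi$. This preserves (2). The free nodes that now have nonzero weight are the *roots*, and $R$ is the set of roots. For roots $u,v$, write $u\preceq v$ if there is a rigid path from $v$ to $u$. This is a partial order.

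A *state* is a pair $(I,J)$ of disjoint subsets of $R$, with $I$ closed downwards and $J$ closed upwards. It defines a restriction $N[I,J]$ as follows. For each $v\in I\cup J$, choose a path of $\Pi$ through $v$. Declare its part before $v$ rigid if $v\in I$, and its part after $v$ rigid if $v\in J$. By Lemma 3, the cutsets of $N[I,J]$ are the cutsets $D$ of $N$ with $I\subseteq S(D)$ and $J\cap S(D)=\emptyset$.

Let $X_I$ be the set of nodes reachable from $I\cup\{s\}$ by rigid paths of $N$, and $Y_J$ the set of nodes reaching $J\cup\{t\}$ by such paths. These sets are disjoint, and $X_I\cap R=I$, $Y_J\cap R=J$. Each newly rigid arc lies inside $X_I$ or inside $Y_J$. Hence $X_I$ and $Y_J$ are the sets $X$ and $Y$ of $N[I,J]$, and the newly rigid arcs are not live.

By the routes and pieces *of a state* we mean those of $N[I,J]$. Each path of $\Pi$ consists of a segment in $X_I$, a route, and a segment in $Y_J$. So every arc of $\Pi$ with a free end is live, and every root outside $I\cup J$ is interior to a piece. We write $R(B)$ for the set of interior roots of a piece $B$.

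**Lemma 6** *Every piece $B$ of every state satisfies $|w(R(B))|\le\Gamma$.*

*Proof* We may assume that the interior $W$ of $B$ is nonempty. A rigid closed walk through a node of $W$ has only free nodes and can be inserted into a route. Thus $W$ is a union of rigid strongly connected components, and moving the weights did not change $w(W)$.

All arcs of $\Pi$ with an end in $W$ belong to $B$. The other arcs of $B$ at its source or sink are nonrigid, and so have zero cost. Consequently
$$w(R(B))=w(W)=g(\delta_B^-(t))-g(\delta_B^+(s)).$$
Now apply Lemmas 3, 4 and 5. □

Given a root $v\notin I\cup J$, the two *children* of $(I,J)$ at $v$ are the states
$$(I\cup\{u:u\preceq v\},\,J)\qquad\text{and}\qquad(I,\,J\cup\{u:u\succeq v\}).$$
Every cutset of $N[I,J]$ belongs to exactly one child.

**Lemma 7** *Let $(I,J)$ and $(I',J')$ be states.*

(a) *If $I\subseteq I'$ and $J\subseteq J'$, every piece of $(I',J')$ is contained in a piece of $(I,J)$.*

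(b) *If $B$ is a piece of $(I,J)$ and $v\in R\setminus(I\cup J\cup R(B))$, then $B$ is a piece of both children at $v$.*

(c) *If $I\subseteq I'$ and $J'\subseteq J$, every common piece of $(I,J)$ and $(I',J')$ is a piece of $(I,J')$.*

*Proof* (a) Every node of $X_{I'}$ is reachable from $s$ inside $X_{I'}$, and every node of $Y_{J'}$ reaches $t$ inside $Y_{J'}$. Hence each route of $(I',J')$ extends to a route of $(I,J)$. Moreover, the nodes that are free for $(I',J')$ are free for $(I,J)$.

(b) In the first child, the nodes that cease to be free are the free nodes reachable from $v$ by a rigid path. Such a path has only free nodes. If it ended in the interior of $B$, it would extend to a route, because $v$ is interior to some piece. This would give $v\in R(B)$. Thus the interior of $B$ stays free, and the routes of $B$ remain routes. So $B$ lies in a piece of the child, and by (a) it equals that piece. The second child is symmetric.

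(c) The sources of $B$ are in $X_I$, its sinks are in $Y_{J'}$, and its interior avoids both sets. So its routes are routes of $(I,J')$. It remains to show that $B$ contains every live arc $a$ of $(I,J')$ incident with an interior node $y$ of $B$.

Suppose that $a$ enters $y$. Follow a route of $(I,J')$ up to and including $a$, and keep the part that starts at its last node in $X_{I'}$. This part contains $a$, since $y\notin X_{I'}$. Continue from $y$ inside $B$ to a sink. The result is a route of $(I',J')$, so $a\in B$.

If $a$ leaves $y$, follow a route of $(I,J')$ from $a$ until its first node in $Y_J$, and precede it by a walk in $B$ from a source to $y$. This is a route of $(I,J)$, and again $a\in B$. □

There may be exponentially many states. The key point is that they share their pieces.

**Lemma 8** *There are at most $(|R|+1)^{4\Gamma}$ states that together have, among their pieces, every piece of every state.*

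*Proof* Let $B$ be a piece of some state, and put $M=R(B)$. Choose a state $(I,J)$ having $B$ as a piece, with $I$ inclusionwise minimal. By repeated use of Lemma 7(b), we may assume that $J=R\setminus(I\cup M)$.

**Claim 1** *The set $I$ has at most $2\Gamma$ maximal elements.*

*Proof of Claim 1* Let $z$ be maximal in $I$. By Lemma 7(a), $B$ is contained in a piece $B_z$ of the state $(I\setminus\{z\},J)$. Suppose that $z\notin R(B_z)$. Then Lemma 7(b) makes $B_z$ a piece of the child $(I,J)$. So $B_z=B$, contradicting the minimality of $I$. Hence $z\in R(B_z)$.

Let $Z$ be any set of maximal elements of $I$. By Lemma 7(a), the piece of $(I\setminus Z,J)$ containing $B$ contains $B_z$ for all $z\in Z$. The free roots of this state are $M\cup Z$, and all of them are interior to that piece. By Lemma 6,
$$|w(M)+w(Z)|\le\Gamma .$$
Apply this to the maximal elements of positive weight and to those of negative weight. Subtracting gives $\sum_z|w(z)|\le2\Gamma$, where $z$ ranges over all maximal elements of $I$. Each term is at least $1$. □

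Next choose a state $(I',J')$ having $B$ as a piece, with $J'\subseteq J$ inclusionwise minimal. By Lemma 7(b), we may assume that $I'=R\setminus(J'\cup M)$, so that $I\subseteq I'$. The argument of Claim 1, with the two sides exchanged, shows that $J'$ has at most $2\Gamma$ minimal elements.

By Lemma 7(c), $B$ is a piece of $(I,J')$. This state is determined by two sets of at most $2\Gamma$ roots each. □

We turn to the algorithm. Every network used below arises from $G$ by taking restrictions and pieces. It thus has at most $n\le m+1$ nodes, at most $m$ nonrigid arcs, and $O(m^2)$ arcs in total.

A list of cutsets is *complete* for a set of criteria if, for every cutset, some member of the list is at least as good in all these criteria.

**Lemma 9** *Consider $k\ge2$ criteria on $N$, the first $k-1$ of which have jump at most $\Gamma\ge1$. Suppose that one of these, $g$, is linear with respect to a given family $\Pi$. A complete list for $N$ can be computed from complete lists, for the criteria other than $g$, on $m^{O(\Gamma)}$ pieces of restrictions of $N$. The additional time is $m^{O(\Gamma)}(m\Gamma+1)^{2(k-1)}L^{O(1)}$.*

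*Proof* Complete lists for several pieces of one state can be combined into a complete list of unions. Add the pieces one at a time, forming all unions. After each step keep, for each value of the first $k-1$ criteria, one union with least last cost. By Lemmas 2 and 4, each of the first $k-1$ criteria ranges over an interval of length at most $m\Gamma$. So at most $(m\Gamma+1)^{k-1}$ unions are kept.

By Lemma 4, it suffices to process the pieces of $(\emptyset,\emptyset)$. A piece $B$ of a state $(I,J)$ is processed recursively as follows.

Suppose that $R(B)=\emptyset$. By Lemma 7(b), $B$ is a piece of $(I,R\setminus I)$. By (2), $g$ is constant on the cutsets of that state. By Lemma 4 it is then constant on the cutsets of $B$. A list for $B$ that is complete for the other criteria is therefore complete.

Otherwise choose $v\in R(B)$. By Lemma 7(a) and (b), the pieces of a child at $v$ are the pieces of $(I,J)$ other than $B$, together with some pieces contained in $B$. The latter have fewer interior roots than $B$. Applying Lemma 4 to the state and to its children shows that the cutsets of $B$ are obtained by choosing a child and one cutset in each of its pieces inside $B$. We process these smaller pieces, combine their lists for each child, and merge and prune the two results.

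Each list is stored under the arc set of its piece, so no piece is processed twice. By Lemma 8, only $m^{O(\Gamma)}$ pieces occur. □

It remains to make one budget linear. We use the standard polynomial algorithms for optimal vertices, dual multipliers, infeasibility certificates and convex decompositions [10]. For capacities $f$, let $f^*$ be the minimum capacity of a cutset.

**Lemma 10** *Let $k\ge2$, let $c^1,\dots,c^{k-1}$ have jump at most $\Delta\ge1$ on $N$, and let $b\in\mathbb Z^{k-1}$. In time $(\Delta L)^{O(1)}$ one can find either an optimal cutset, or the following data:*

- *an index $h<k$ and rational capacities $f\ge c^h$;*
- *an integer $K$ with $0\le K\le(k-1)^2\Delta$;*
- *possibly a feasible cutset $D_0$.*

*In the second case, every feasible cutset $D$ with $c^k(D)<c^k(D_0)$ satisfies $f(D)\le f^*+K$. Here $c^k(D_0)=\infty$ if no $D_0$ is returned.*

*Proof* For $\theta=0,1,2,\dots$, solve
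$$\min\{c^kd:\ d\in Q(N),\ c^id\le b_i-\theta\text{ for all }i<k\}.\tag{3}$$
Stop if (3) is infeasible. Otherwise take an optimal vertex $y$ that minimizes $\sum_a y_a$ among the optimal solutions.

The smallest face $\Phi$ of $Q(N)$ containing $y$ has dimension at most $k-1$. It is bounded, since otherwise $y$ could be decreased along a nonnegative direction within $\Phi$. Write $y$ as a convex combination of cutsets in $\Phi$, and let $D_0$ be the one of least $c^k$-cost. Then $c^k(D_0)\le c^ky$. Stop if $D_0$ satisfies the budgets $b$, and discard it otherwise. By Lemma 2, $c^i(D_0)\le b_i-\theta+(k-1)\Delta$ for all $i<k$. So we stop with $\theta\le(k-1)\Delta$.

If the last program is feasible, duality gives $\lambda_1,\dots,\lambda_{k-1}\ge0$ such that $f=c^k+\sum_i\lambda_ic^i$ satisfies
$$f^*=c^ky+\sum_i\lambda_i(b_i-\theta).$$
If $\lambda=0$, then $D_0$ is optimal. If the last program is infeasible, there is a nonzero $\lambda\ge0$ such that $f=\sum_i\lambda_ic^i$ satisfies $f^*>\sum_i\lambda_i(b_i-\theta)$.

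In either case, each cutset $D$ as in the statement has $f(D)\le f^*+\theta\sum_i\lambda_i$. Choose $h$ with $\lambda_h$ largest, divide $f$ by $\lambda_h$, and put $K=(k-1)\theta$. □

**Lemma 11** *Given rational capacities $f\ge c^h$ and an integer $K\ge0$, one can list $m^{O(K+1)}$ triples $(N',\Pi,F)$, in polynomial time per triple, such that:*

(a) *$N'$ is a restriction of $N$, and $F$ is an arc set with $c^h(F)\le2K$;*

(b) *the cost $g$ obtained by setting $c^h$ to zero on $F$ is linear on $N'$ with respect to $\Pi$;*

(c) *every cutset $D$ of $N$ with $f(D)\le f^*+K$ is, for some triple, a cutset of $N'$ containing $F$.*

*Proof* Give the rigid arcs infinite capacity. Compute a maximum flow $\varphi$ for $f$ with acyclic support and with no flow entering $s$ or leaving $t$. By flow integrality, $\varphi$ is a convex combination of $O(m^2)$ integral flows $\psi$ with $\lfloor\varphi\rfloor\le\psi\le\lceil\varphi\rceil$. Decompose each $\psi$ into $O(m^2)$ simple $s$–$t$ paths with positive integer multiplicities.

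Enumerate all choices of one flow $\psi$, of a family $\Pi$ consisting of all but at most $K$ of its paths, and of a set $F$ of arcs of positive $c^h$-cost with $c^h(F)\le2K$. Form $N'$ by applying $O_2$ to the paths of $\Pi$, and $O_1$ to every arc of positive $c^h$-cost that is neither in $F$ nor on $\Pi$. Then (a) and (b) hold.

For (c), let $S=S(D)$, write $x^+=\max\{x,0\}$, and define
$$e(\psi)=\sum_{a\in D}(c^h_a-\psi_a)^++\psi(\delta^-(S)).$$
Since $\varphi$ has value $f^*$,
$$e(\varphi)\le\sum_{a\in D}(f_a-\varphi_a)+\varphi(\delta^-(S))=f(D)-f^*\le K .$$
As $c^h$ is integral, $e$ is affine on the box $\lfloor\varphi\rfloor\le\psi\le\lceil\varphi\rceil$. Hence one of the integral flows satisfies $e(\psi)\le K$.

Let $\Pi$ consist of the paths of this flow that meet $D$ exactly once. Any other path meets $D$ some number $j\ge2$ of times and enters $S$ exactly $j-1\ge j/2$ times. So there are at most $K$ other paths, and their total flow on the arcs of $D$ is at most $2\psi(\delta^-(S))$.

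Let $F$ consist of the arcs of $D$ of positive $c^h$-cost that lie on no path of $\Pi$. Then
$$c^h(F)\le\sum_{a\in F}(c^h_a-\psi_a)^++\psi(F)\le2e(\psi)\le2K .$$
This choice is therefore enumerated, and $D$ is a cutset of the resulting network by Lemma 3. □

**Proof of Theorem 1** We show by induction on $k$ how to compute a complete list for a network on which the first $k-1$ criteria have jump at most $\Delta$. By Lemma 1 this applies to $G$, and the cuts $S(D)$ then form the required output. Let $T_k$ bound the running time. For $k=1$, one minimum cutset is a complete list.

Let $k\ge2$. We first solve the problem for one budget vector $b$. Apply Lemma 10. Unless it returns an optimum, apply Lemma 11 to its output.

For each triple $(N',\Pi,F)$, replace $c^h$ by $g$. By Lemma 3, the jump of $g$ on $N'$ is at most $\Delta+c^h(F)\le\Gamma$, where $\Gamma=\Delta+2K=O(k^2\Delta)$. Use Lemma 9 to compute a complete list for $N'$. The lists that it requests involve only $k-1$ of the original criteria. By Lemmas 3 and 4, the remaining budget criteria still have jump at most $\Delta$, so induction supplies these lists.

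All cutsets found are cutsets of $N$. Among them and $D_0$, return the best one that satisfies the original budgets. If there is none, report infeasibility.

To see that this is correct, let $D^*$ be optimal with $c^k(D^*)<c^k(D_0)$. By Lemmas 10 and 11, there is a triple for which $D^*$ is a cutset of $N'$ containing $F$. The list for this triple has a member $D$ with $g(D)\le g(D^*)$ and $c^i(D)\le c^i(D^*)$ for all $i\neq h$. Moreover,
$$c^h(D)\le g(D)+c^h(F)\le g(D^*)+c^h(F)=c^h(D^*).$$
Hence $D$ is feasible and optimal.

We now build a complete list. For each $i<k$, maintain a set $\Theta_i$ of thresholds, initially containing only the total $c^i$-cost of all arcs. Solve the problem for every $b\in\Theta_1\times\dots\times\Theta_{k-1}$. Whenever a cutset $D$ is returned, add it to the list and add $c^i(D)-1$ to $\Theta_i$ for each $i<k$. Continue until every vector in the product has been treated. By Lemma 2, $|\Theta_i|\le m\Delta+2$ throughout.

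Let $D^*$ be any cutset, and let $b_i$ be the least element of the final set $\Theta_i$ with $b_i\ge c^i(D^*)$. The cutset $D$ returned for $b$ has $c^k(D)\le c^k(D^*)$. Also, $c^i(D)-1$ belongs to $\Theta_i$ and is smaller than $b_i$, so $c^i(D)\le c^i(D^*)$. The list is therefore complete.

No step uses the value of $\Delta$ or $\Gamma$. The numbers of budget vectors, of triples and of pieces are each $m^{O(k^2\Delta)}$, and so is $(m\Gamma+1)^{2(k-1)}$. Thus
$$T_k\le m^{O(k^2\Delta)}\bigl(T_{k-1}+L^{O(1)}\bigr),$$
which gives $T_k\le m^{O(k^3\Delta)}L^{O(1)}$. □

We record two consequences.

**Corollary 1** *For fixed $k$, the BMCP is solvable in polynomial time on the instances whose minimal basic solutions are half-integral for every integer budget vector.*

*Proof* These instances have $\Delta(G,c)\le2$. □

**Corollary 2** *The $s$–$t$ cuts of $G$ have at most $(m\Delta+1)^{k-1}$ nondominated cost vectors, where $\Delta=\Delta(G,c)$. For fixed $k$ and $\Delta$, all of them can be computed in polynomial time.*

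*Proof* A nondominated vector is attained by a cutset and is determined by its first $k-1$ coordinates. Lemmas 1 and 2 give the bound. A complete list attains every such vector. □

## 3 Complexity of detecting and exploiting small fractionality

The algorithm of Theorem 1 never tests whether the fractionality is small. The next result shows that no efficient test exists unless P = NP.

**Theorem 2** *For every fixed integer $q\ge2$, it is NP-hard to distinguish between $\Delta(G,c)=1$ and $\Delta(G,c)\ge q$. This holds even if $k=2$ and $c^1$ is nonzero on a single arc.*

*Proof* Given a digraph $H$ and distinct nodes $s_1,t_1,s_2,t_2$, it is NP-complete to decide whether $H$ has node-disjoint $s_1$–$t_1$ and $s_2$–$t_2$ paths [8]. We may assume that each path exists separately.

Add a node $s$ and new arcs $(s,s_1)$ and $a=(t_1,s_2)$, and put $t=t_2$. Delete the nodes violating Assumption 1, and call the result $G$. Set $c^1_a=q$ and $c^1=0$ elsewhere. The disjoint paths exist exactly when $a$ lies on a simple $s$–$t$ path.

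Suppose that $a$ lies on such a path $\pi$. Then $(A\setminus\pi)\cup\{a\}$ contains a cutset, which must contain $a$. The cutset $\{(s,s_1)\}$ avoids $a$. Since the graph of $Q(G)$ is connected, two adjacent cutsets differ on $a$. Lemma 1 gives $\Delta(G,c)\ge q$.

Suppose that $a$ lies on no such path. Setting $d_a$ to zero preserves membership in $Q(G)$, so every minimal solution has $d_a=0$. For $b_1\ge1$, the budget is slack at every minimal solution. For $b_1=0$, the budget defines a face of the polyhedron without budget. In both cases, each minimal basic solution is a vertex of that polyhedron, and is integral by total unimodularity. Hence $\Delta(G,c)=1$. □

The number of criteria must also be bounded in Corollary 1.

**Theorem 3** *If $k$ is part of the input, the BMCP is NP-hard even when $\Delta(G,c)\le2$, all costs are in $\{0,1\}$, and $G$ consists of internally disjoint $s$–$t$ paths of length two.*

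*Proof* Let $H=(U,E)$ be an undirected graph. Create a path $s,v,t$ for each $v\in U$. For each edge $uv\in E$, introduce the budget $d_{ut}+d_{vt}\le b_{uv}$. Let the objective be $\sum_vd_{sv}$.

If all budgets equal $1$, a cut $C$ is feasible exactly when $C\setminus\{s\}$ is a stable set of $H$. Its cost is $|U\setminus C|$. So the BMCP contains the maximum stable set problem.

For any nonnegative integer budgets, the minimal solutions lie on the face of $P(G,c,b)$ where $d_{sv}+d_{vt}=1$ for all $v$. On this face $p_v=d_{vt}$, and the face is identified with
$$\{x\in[0,1]^U:\ x_u+x_v\le b_{uv}\text{ for all }uv\in E\}.$$
Constraints with $b_{uv}\ge2$ are redundant, and those with $b_{uv}=0$ fix variables to zero. What remains is a face of a fractional vertex packing polytope, whose vertices are half-integral [15]. Thus $\Delta(G,c)\le2$. □

## 4 Conclusion

For a fixed number of criteria, the BMCP is polynomial whenever the denominators of its minimal basic solutions are bounded over all budgets. No bound on the subdeterminants, the size of the cut or the treewidth is needed, and the algorithm works although the condition is NP-hard to test.

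Two questions remain. Our exponent depends on $k$ and $\Delta$, and we do not know whether the problem is fixed-parameter tractable in these parameters. Also, Lemma 1 uses all budget vectors. We do not know whether a bound on the denominators for the given budget vector alone is enough.
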